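\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{arg\,max}

\begin{document}

\title[Uniqueness of Adjustable Robust Market Equilibria]{Uniqueness and Computation of Adjustable Robust Market Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the adjustable robust market of Biefel, Liers, Rolfes, Schewe and Zöttl, price-taking firms invest before production costs are known, produce afterwards, and maximize their worst-case profit. We ask whether this market determines its outcome. Related risk-averse markets can have several isolated equilibria. We show that this does not happen here if the elastic demand curves of the different periods do not cross. For every compact uncertainty set, the set of equilibria is then connected, and it is a single point for almost all investment costs. A greedy algorithm finds an equilibrium with at most as many active firms as periods. It runs in polynomial time for affine demand, polyhedral uncertainty and a fixed number of periods. If the uncertain costs are constant over time, uniqueness needs no assumption on crossings. Otherwise, three periods and one crossing can produce exponentially many isolated equilibria and make it PPAD-hard to find one. As a consequence of the positive results, no per-unit subsidy can make a sufficiently diversified welfare optimum the only equilibrium, whereas an arbitrarily small taper of the subsidy rate does.
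\end{abstract}

\maketitle

\section{Introduction}

Equilibrium models are used to predict what a market will build and how it will react to an intervention. For both purposes one needs to know that the model singles out one outcome, and one needs a way to compute it. In deterministic competitive markets, both questions reduce to convex optimization, because the equilibria are the solutions of a central planner problem.

Under uncertainty, this reduction can fail. Biefel, Liers, Rolfes, Schewe and Zöttl~\cite{BLRSZ} study peak load pricing with uncertain variable costs and producers who maximize their worst-case profit. In their two-stage or adjustable model, capacities are chosen first, while production and prices react to the realized costs. Each producer then guards against a scenario of its own, and that scenario depends on the capacities of the others. They show that equilibria can differ from the robust planner's solution and leave their computation open. For elastic demand, they construct investment subsidies under which the planner's solution is \emph{an} equilibrium.

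In the present article, we ask whether the adjustable market with elastic demand determines its outcome, with or without subsidies. In particular, do the subsidies lead the market to the optimum, or do they only permit it?

We find that total capacity is always determined and equals that of the single-stage robust market. Its division among the producers depends on an exchange property of worst-case rents. This property holds for every compact uncertainty set if the demand curves are ordered from peak to off-peak. It also holds for arbitrary demand curves if one cost vector applies to all periods. It yields uniqueness for almost all linear investment costs and for all smooth strictly convex ones, as well as an exact greedy algorithm. Without the ordering, these conclusions fail from three periods on. Finally, the subsidies of~\cite{BLRSZ} can admit arbitrarily bad equilibria, and we show how to remove these at arbitrarily small extra cost. Table~\ref{tab} summarizes the results.

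We next discuss related work. For deterministic peak load pricing and the screening curve method, see~\cite{CFK,Stoft}. Our algorithm can be read as a robust version of that method, with an artificial parameter in the spirit of~\cite{Lemke}. Capacity equilibria with risk-averse investors are studied in~\cite{ES}, and existence is proved in~\cite{dMERS}. If risk markets are complete, equilibria again solve an optimization problem~\cite{PFW,RS}. Convex reformulations also give uniqueness for some single-stage robust markets with uncertain demand~\cite{KKS}.

Closest to our question is the work on multiplicity in incomplete markets by Abada, de Maere d'Aertrycke and Smeers~\cite{AdMS} and by Gérard, Leclère and Philpott~\cite{GLP}. The latter exhibit three equilibria for strictly concave objectives and a set of parameters of positive measure. Multiple equilibria are also observed numerically~\cite{SM}, and recent applied work locates equilibria by a search over discretized capacities~\cite{SSMG}. We are not aware of an earlier uniqueness theorem or exact polynomial-time algorithm for two-stage capacity equilibria with worst-case investors and no risk trading. Our exchange property implies that the equilibrium problem is a $P_0$ complementarity problem. The steps from there to uniqueness under regularization and to connectedness are known~\cite{FP,GS}, and we include the short proofs for completeness.

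\begin{table}[h]
\caption{Overview for the model of \cite{BLRSZ} with $N$ producers and $T$ periods. Running times refer to affine demand and polyhedral uncertainty.}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
 & Ordered demand & Crossing demand, $T=3$\\
\hline
Total capacity & unique: Theorem~\ref{thm:total} & unique: Theorem~\ref{thm:total}\\
\hline
Equilibria & connected set, generically & exponentially many\\
 & one point: Theorem~\ref{thm:unique} & possible: Corollary~\ref{cor:hard}\\
\hline
Computation & time $2^{\min\{N,T\}}\cdot$ polynomial: & PPAD-hard:\\
 & Theorem~\ref{thm:time} & Corollary~\ref{cor:hard}\\
\hline
\end{tabular}
\end{table}

The article is organized as follows. Section~\ref{sec:model} introduces the market, and Section~\ref{sec:exchange} proves the exchange property. Sections~\ref{sec:ordered} and~\ref{sec:crossing} treat ordered and crossing demand. Section~\ref{sec:subsidies} applies the results to subsidies, and Section~\ref{sec:conclusion} concludes.

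\section{Adjustable Robust Peak Load Pricing}\label{sec:model}

There are producers $i\in\Nc=\{1,\dots,N\}$ with investment costs $k_i>0$, and periods $t\in\T=\{1,\dots,T\}$. The inverse demand functions $p_t:\R_{\geq0}\to\R$ are continuous and strictly decreasing, and there is an $\bar s>0$ with $p_t(\bar s)\leq0$ for all $t$. The vector of variable costs lies in a nonempty compact set $\C\subset\R^N_{\geq0}$. We put $\bar c_i=\max_{c\in\C}c_i$.

The periods are partitioned into \emph{seasons} $\T_1,\dots,\T_L$. A scenario is a tuple $u=(c^1,\dots,c^L)\in\C^L$, where $c^b$ applies throughout season $b$. The setting of~\cite{BLRSZ} is the \emph{product model}, in which every season is a single period; there, $\C$ is a polytope. The other extreme, $L=1$, describes costs that are uncertain but constant over time.

Given price functions $\pi_t(u)$, producer $i$ solves
\begin{equation}\label{eq:producer}
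\max_{y_i\geq0}\ \min_{u\in\C^L}\ \max_{0\leq x_{i,t}\leq y_i}\ \sum_{b=1}^L\sum_{t\in\T_b}\bigl(\pi_t(u)-c^b_i\bigr)x_{i,t}-k_iy_i .
\end{equation}
A triple $(\pi(\cdot),y,x(\cdot))$ is an \emph{equilibrium} if every $y_i$ is optimal in~\eqref{eq:producer}, every $x_i(u)$ is optimal in the inner problem for $y_i$ and $u$, and $\pi_t(u)=p_t(\sum_ix_{i,t}(u))$ for all $t$ and $u$. The last condition expresses market clearing with price-taking consumers. If nothing is traded, prices above $p_t(0)$ could also clear the market, but lowering them to $p_t(0)$ preserves all optimality conditions.

The \emph{strict robust market} of~\cite{BLRSZ}, in which production is fixed in advance, is equivalent to the case $\C=\{\bar c\}$.

\subsection*{Notation}
We write $a^+=\max\{a,0\}$ and $y(S)=\sum_{j\in S}y_j$, and $e_i$ is a unit vector. Producer $i$ is \emph{active} if $y_i>0$. We set $p_t(s)=p_t(0)$ for $s<0$.

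A \emph{state} is a pair $\sigma=(w,z)\in\R^N_{\geq0}\times\R$. It consists of capacities $w$ and an artificial supply $z$ that is delivered at any price. With $\max\emptyset=-\infty$, we define
\begin{gather}
\pi_t(\sigma,c)=\min_{S\subseteq\Nc}\ \max\Bigl\{p_t\bigl(z+w(S)\bigr),\ \max_{j\in S}c_j\Bigr\},\label{eq:price}\\
g_{i,b}(\sigma,c)=\sum_{t\in\T_b}\bigl(\pi_t(\sigma,c)-c_i\bigr)^+,\qquad r_{i,b}(\sigma)=\min_{c\in\C}g_{i,b}(\sigma,c).\notag
\end{gather}
The \emph{rent} of producer $i$ is $R_i(\sigma)=\sum_br_{i,b}(\sigma)$. All these functions are continuous, and they are nonincreasing in $z$. We identify a capacity vector $y$ with the state $(y,0)$.

\subsection*{Equilibrium conditions}
The next lemma also covers convex investment costs $\int_0^{y_i}\kappa_i(s)\,ds$ in place of $k_iy_i$. The \emph{marginal investment costs} $\kappa_i$ are always assumed to be continuous and nondecreasing, with $\kappa_i(M)>0$ for some $M\geq\bar s$. Unless stated otherwise, $\kappa_i\equiv k_i$.

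\begin{lemma}\label{lem:ncp}
A vector $y\geq0$ is the capacity vector of an equilibrium if and only if
\begin{equation}\label{eq:ncp}
R_i(y)\leq\kappa_i(y_i)\quad\text{for all }i\in\Nc,\text{ with equality if }y_i>0 .
\end{equation}
The price in $t\in\T_b$ is then $\pi_t(y,c^b)$. The solutions of~\eqref{eq:ncp} form a nonempty compact subset of $[0,M]^N$.
\end{lemma}

\begin{proof}
Fix $y$, $t$ and $c$. The second-stage conditions on $0\leq x\leq y$ and $\pi=p_t(x(\Nc))$ are that $x_j=y_j$ if $c_j<\pi$, and $x_j=0$ if $c_j>\pi$. They hold at any maximizer of $\int_0^{x(\Nc)}p_t(s)\,ds-c^\top x$ over $0\leq x\leq y$.

Let $(x,\pi)$ be any pair satisfying them. The set $S=\{j:c_j\leq\pi\}$ has $y(S)\geq x(\Nc)$, so $\pi_t(y,c)\leq\pi$. Every $S$ with $\max_{j\in S}c_j<\pi$ has $y(S)\leq x(\Nc)$ and hence $p_t(y(S))\geq\pi$. Thus $\pi=\pi_t(y,c)$. At these prices, capacity $s$ gives producer $i$ the worst-case profit $sR_i(y)-\int_0^s\kappa_i$. This is concave in $s$, and~\eqref{eq:ncp} states that $s=y_i$ is optimal.

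If $y_i\geq\bar s$, then $S=\{i\}$ in~\eqref{eq:price} gives $R_i(y)=0$. Hence $R_i(y)<\kappa_i(y_i)$ whenever $y_i\geq M$, and the closed set of solutions lies in $[0,M]^N$. By Brouwer's theorem, the map that sends $y$ to the projection of $(y_i+R_i(y)-\kappa_i(y_i))_i$ onto $[0,M]^N$ has a fixed point. All its coordinates are below $M$, so it solves~\eqref{eq:ncp}.
\end{proof}

Since capacities determine prices, we call the solutions of~\eqref{eq:ncp} equilibria as well. Define
\[
\varphi_i(s)=R_i(0,s)=\sum_{t\in\T}\bigl(p_t(s)-\bar c_i\bigr)^+,\qquad Y_i=\min\{s\geq0:\varphi_i(s)\leq k_i\},
\]
and let $Y=\max_iY_i$. On $\R_{\geq0}$, the function $\varphi_i$ is strictly decreasing wherever it is positive.

\begin{theorem}\label{thm:total}
Every equilibrium satisfies $y(\Nc)=Y$, and an active producer $i$ with largest $\bar c_i$ has $\varphi_i(Y)=k_i$. In particular, the adjustable and the strict robust market install the same total capacity.
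\end{theorem}

\begin{proof}
From $\pi_t(y,c)\geq p_t(y(\Nc))$ we get $\varphi_j(y(\Nc))\leq R_j(y)\leq k_j$ for all $j$. Hence $y(\Nc)\geq Y$, which settles the case $y=0$. Otherwise, let $i$ be as in the statement and take $c\in\C$ with $c_i=\bar c_i$. The choice $S=\supp y$ gives $\pi_t(y,c)\leq\max\{p_t(y(\Nc)),\bar c_i\}$, so $k_i=R_i(y)\leq\varphi_i(y(\Nc))$. Thus $\varphi_i(y(\Nc))=k_i>0$ and $y(\Nc)=Y_i\leq Y$. Finally, $Y$ depends on $\C$ only through $\bar c$.
\end{proof}

The two markets can nevertheless divide this total very differently.

\begin{example}
Consider the product model with $p_1(s)=7-s$, $p_2(s)=4-s$, $\C=[0,2]\times\{0\}$ and $k=(1,4)$. Here $Y=4$. The strict robust market builds $y=(1,3)$ at prices $(3,1)$. In the adjustable market, any $y$ with total $4$ leads to prices $(3,0)$ when $c_1=0$. Hence $R_2(y)\leq3<k_2$, and the only equilibrium is $y=(4,0)$.
\end{example}

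\section{An Exchange Property of Worst-Case Rents}\label{sec:exchange}

We call the demand \emph{ordered} if the seasons can be numbered so that
\begin{equation}\label{eq:ordered}
p_t^+\geq p_{t'}^+\qquad\text{whenever }t\in\T_b,\ t'\in\T_{b'}\text{ and }b<b'.
\end{equation}
We then always use such a numbering. In the product model, \eqref{eq:ordered} says that the demand curves do not cross at positive prices. This holds, for instance, if they are shifts of one curve. For $L=1$, the condition is void.

For a state $\sigma=(w,z)$ and $v\in\R^N_{\geq0}$, let
\[
\sigma\oplus v=(w+v,\ z-v(\Nc))
\]
be the state in which artificial supply has been replaced by the capacities $v$.

\begin{lemma}\label{lem:swap}
For all $\sigma$, $v\geq0$, $t$ and $c$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\pi_t(\sigma\oplus v,c)\geq\pi_t(\sigma,c)$. Hence no $r_{i,b}$ and no $R_i$ decreases from $\sigma$ to $\sigma\oplus v$.
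\item If $\gamma\geq c_j$ for all $j\in\supp v$, then $(\pi_t(\sigma\oplus v,c)-\gamma)^+=(\pi_t(\sigma,c)-\gamma)^+$.
\item If $\pi_t(\sigma\oplus v,c)>c_j$ for all $j\in\supp v$, then $\pi_t(\sigma\oplus v,c)=\pi_t(\sigma,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $z-v(\Nc)+(w+v)(S)\leq z+w(S)$. For (b), let $S$ attain the minimum in~\eqref{eq:price} for $\sigma$. In the state $\sigma\oplus v$, the set $S\cup\supp v$ yields a quantity of at least $z+w(S)$. Thus $\pi_t(\sigma\oplus v,c)\leq\max\{\pi_t(\sigma,c),\gamma\}$, which together with (a) gives (b). For $v\neq0$, part (c) follows from (b) with $\gamma=\max_{j\in\supp v}c_j$.
\end{proof}

The \emph{level} $\ell_i(\sigma)$ is the largest $b$ with $r_{i,b}(\sigma)>0$, or $0$ if there is none. For ordered demand,
\begin{equation}\label{eq:on}
\pi_t(\sigma,c)>c_i\qquad\text{for all }c\in\C\text{ and }t\in\T_b\text{ with }b<\ell_i(\sigma).
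\end{equation}
Indeed, for each $c$ some period $t'$ of season $\ell_i(\sigma)$ has $\pi_{t'}(\sigma,c)>c_i\geq0$. Moreover, \eqref{eq:price} and~\eqref{eq:ordered} give $\pi_t(\sigma,c)^+\geq\pi_{t'}(\sigma,c)^+$.

The following theorem is the basis of our positive results. When a group of producers takes over artificial supply, at least one of them gains no rent.

\begin{theorem}\label{thm:exchange}
Let the demand be ordered. For every state $\sigma$ and every $v\geq0$ with $v\neq0$, there is a $j\in\supp v$ with $R_j(\sigma\oplus v)=R_j(\sigma)$.
\end{theorem}

\begin{proof}
Let $\sigma'=\sigma\oplus v$. Let $\ell$ be the smallest level at $\sigma'$ of a producer in $\supp v$, and let $V$ be the set of producers in $\supp v$ with this level. If $\ell=0$, any $j\in V$ has $0\leq R_j(\sigma)\leq R_j(\sigma')=0$. Otherwise, choose $j\in V$ with smallest $r_{j,\ell}(\sigma')$. By Lemma~\ref{lem:swap}(a), it suffices to show $r_{j,b}(\sigma)\geq r_{j,b}(\sigma')$ for all $b$.

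For $b>\ell$, the right-hand side is zero. For $b<\ell$, the prices of season $b$ agree at $\sigma$ and $\sigma'$ by~\eqref{eq:on} and Lemma~\ref{lem:swap}(c).

For $b=\ell$, let $\sigma''=\sigma\oplus\sum_{i\in V}v_ie_i$. The producers in $\supp v\setminus V$ have level greater than $\ell$ at $\sigma'$. By the same argument, the prices of season $\ell$ therefore agree at $\sigma''$ and $\sigma'$. Now fix $c\in\C$ and let $i\in V$ have the largest cost $c_i$. Then
\[
g_{j,\ell}(\sigma,c)\geq g_{i,\ell}(\sigma,c)=g_{i,\ell}(\sigma'',c)=g_{i,\ell}(\sigma',c)\geq r_{i,\ell}(\sigma')\geq r_{j,\ell}(\sigma').
\]
The first inequality uses $c_j\leq c_i$, and the first equality is Lemma~\ref{lem:swap}(b) with $\gamma=c_i$. Minimizing over $c$ completes the proof.
\end{proof}

The next statement implies that $-R$ is a $P_0$-function on $\R^N_{\geq0}$.

\begin{corollary}\label{cor:p0}
Let the demand be ordered, and let $y\neq y'$ be capacity vectors with $y(\Nc)\geq y'(\Nc)$. Then some $j$ satisfies $y_j>y'_j$ and $R_j(y)\leq R_j(y')$.
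\end{corollary}

\begin{proof}
Let $w$ be the componentwise minimum of $y$ and $y'$, and put $v=y-w$ and $v'=y'-w$. Then $v\neq0$ and $v(\Nc)\geq v'(\Nc)$. By Theorem~\ref{thm:exchange}, monotonicity in $z$ and Lemma~\ref{lem:swap}(a), some $j\in\supp v$ satisfies
\[
R_j(y)=R_j(w,v(\Nc))\leq R_j(w,v'(\Nc))\leq R_j(y').\qedhere
\]
\end{proof}

\section{Robust Peak Load Pricing with Ordered Demand}\label{sec:ordered}

Throughout this section, the demand is ordered. We call producer $i$ \emph{tight} at a state $\sigma$ if $R_i(\sigma)=k_i$.

\subsection{Uniqueness}
Two identical producers can share their capacity arbitrarily, so uniqueness cannot hold for all linear investment costs. We show that such cases are exceptional.

\begin{theorem}\label{thm:unique}
Fix ordered demand functions and a nonempty compact set $\C\subset\R^N_{\geq0}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For strictly increasing marginal investment costs, there is exactly one equilibrium.
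\item For every $k\in\R^N_{>0}$, the set of equilibria is connected.
\item For Lebesgue-almost every $k\in\R^N_{>0}$, there is exactly one equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence is part of Lemma~\ref{lem:ncp}.

(a) Let $y\neq y'$ be equilibria with $y(\Nc)\geq y'(\Nc)$, and take $j$ from Corollary~\ref{cor:p0}. Then $\kappa_j(y_j)=R_j(y)\leq R_j(y')\leq\kappa_j(y'_j)$, which contradicts $y_j>y_j'$.

(b) Suppose the set of equilibria is the union of two nonempty compact sets $E_0$ and $E_1$ at distance $2\rho>0$. Choose $y^0\in E_0$ and $y^1\in E_1$. For $\varepsilon>0$ and $q$ on the segment between them, let $y_\varepsilon(q)\in[0,\bar s]^N$ be the unique equilibrium for $\kappa_i(s)=k_i+\varepsilon(s-q_i)$. The map $y_\varepsilon$ is bounded and has a closed graph, so it is continuous. It fixes $y^0$ and $y^1$, and hence takes a value at distance $\rho$ from $E_0$. An accumulation point of these values for $\varepsilon\to0$ is an equilibrium for $k$ that lies in neither $E_0$ nor $E_1$, a contradiction.

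(c) We first describe the exceptional set. To each sequence $\omega=(i_1,\dots,i_r)$ of distinct producers we assign a state $\sigma_\omega$, starting with $\sigma_{(i)}=(0,Y_i)$. Given $\sigma_\omega=(w,z)$ and $j\notin\omega$, consider the continuous nondecreasing function
\[
f_{\omega,j}(\delta)=R_j(\sigma_\omega\oplus\delta e_{i_r}),\qquad\delta\in[0,z].
\]
We put $\sigma_{(\omega,j)}=\sigma_\omega\oplus\delta^*e_{i_r}$, where $\delta^*$ is the length of the possibly empty interval $\{f_{\omega,j}\leq k_j\}$. By induction and Tonelli's theorem, $\sigma_\omega$ is a Borel function of $k$. It depends only on the $k_i$ with $i\in\omega$. Call $k$ \emph{generic} if, for all $\omega$ and $j\notin\omega$,
\begin{enumerate}[label=(G\arabic*)]
\item $R_j(\sigma_\omega)\neq k_j$, and
\item the interval $\{f_{\omega,j}=k_j\}$ has length zero, i.e., contains at most one point.
\end{enumerate}
These are finitely many Borel conditions. If all coordinates except $k_j$ are fixed, (G1) excludes at most one value of $k_j$, and (G2) excludes at most countably many. By Fubini's theorem, almost every $k$ is generic.

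Let $k$ be generic and let $y$ be an equilibrium. By Theorem~\ref{thm:total}, we may assume $Y>0$. We enumerate $\supp y$ as $i_1,\dots,i_m$ and define states by
\[
\sigma^1=(0,Y),\qquad\sigma^{r+1}=\sigma^r\oplus y_{i_r}e_{i_r}.
\]
To choose $i_r$, note that $(y,0)=\sigma^r\oplus v$, where $v$ is $y$ with the coordinates $i_1,\dots,i_{r-1}$ set to zero. Theorem~\ref{thm:exchange} provides $i_r\in\supp v$ with $R_{i_r}(\sigma^r)=R_{i_r}(y)=k_{i_r}$. By Lemma~\ref{lem:swap}(a), we also have $R(\sigma^r)\leq R(y)\leq k$ for all $r$.

Since $\varphi_{i_1}(Y)=k_{i_1}$, we have $\sigma^1=\sigma_{(i_1)}$. If $\sigma^r=\sigma_\omega$ for $\omega=(i_1,\dots,i_r)$ and $r<m$, then by (G2) the number $y_{i_r}$ is the only solution of $f_{\omega,i_{r+1}}=k_{i_{r+1}}$. Hence $\sigma^r=\sigma_{(i_1,\dots,i_r)}$ for all $r\leq m$.

It remains to show that $\sigma^r=(w,z)$ determines $\sigma^{r+1}$ without reference to $y$. By (G1), $i_r$ is the only tight producer outside $\supp w$. Moreover, $y_{i_r}$ is the largest $\delta\in[0,z]$ with $R(\sigma^r\oplus\delta e_{i_r})\leq k$. For $r=m$ this holds because $y_{i_r}=z$. For $r<m$, any larger $\delta$ violates the inequality of $i_{r+1}$ by (G2). The sequence starts at $(0,Y)$ and ends at $(y,0)$, its first state with $z=0$. Thus $y$ is unique.
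\end{proof}

\subsection{Computation}
The last proof suggests replacing the artificial supply by one producer at a time. To cover all $k$, we need a rule for ties. A tight producer $i$ is \emph{harmless} at $\sigma=(w,z)$ if $R_j(\sigma\oplus ze_i)=k_j$ for all producers $j$ that are tight at $\sigma$.

\begin{algorithm}\label{alg}
Start with $\sigma=(w,z)=(0,Y)$. While $z>0$, perform the following round.
\begin{enumerate}
\item Among the harmless producers, choose one of largest level and call it $i$.
\item Find the largest $\delta\in[0,z]$ with $R(\sigma\oplus\delta e_i)\leq k$.
\item Replace $\sigma$ by $\sigma\oplus\delta e_i$.
\end{enumerate}
Return $y=w$.
\end{algorithm}

\begin{lemma}\label{lem:harmless}
Let $\sigma=(w,z)$ with $z>0$, and let $\emptyset\neq Q\subseteq\Nc$. Then some $i\in Q$ satisfies $R_j(\sigma\oplus ze_i)=R_j(\sigma)$ for all $j\in Q$.
\end{lemma}

\begin{proof}
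Otherwise there is a map $h:Q\to Q$ with $R_{h(i)}(\sigma\oplus ze_i)>R_{h(i)}(\sigma)$ for all $i\in Q$. Let $V$ be a cycle of $h$ and $v=z\sum_{i\in V}e_i$. Recall that the artificial supply of $\sigma\oplus v$ is allowed to be negative. Every $j\in V$ equals $h(i)$ for some $i\in V$, so $R_j(\sigma\oplus v)\geq R_j(\sigma\oplus ze_i)>R_j(\sigma)$. This contradicts Theorem~\ref{thm:exchange}.
\end{proof}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} returns an equilibrium after at most $N$ rounds. In the product model it needs at most $\min\{N,T\}$ rounds, so the returned equilibrium has at most $T$ active producers.
\end{theorem}

\begin{proof}
Initially $R(\sigma)\leq k$, and some producer is tight if $Y>0$. Whenever some producer is tight and $z>0$, Lemma~\ref{lem:harmless} provides a harmless one. By monotonicity, all tight producers remain tight throughout the round. Thus $R(\sigma)\leq k$ is preserved and every producer in $\supp w$ is tight. If a round ends with positive artificial supply, then by continuity and the maximality of $\delta$ a further producer has become tight. Hence $z=0$ after at most $N$ rounds, and then $w$ satisfies~\eqref{eq:ncp}.

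In the product model, let $\ell\geq1$ be the largest level of a tight producer at the start of a round. A producer $i$ of level $\ell$ has $\pi_t(\sigma,c)>c_i$ for all $c$ and all $t\leq\ell$. By Lemma~\ref{lem:swap}(a) and (c), passing to $\sigma\oplus\delta e_i$ leaves the prices in these periods unchanged. A producer $j$ of level less than $\ell$ therefore keeps $r_{j,\ell}=0$. By the ordering it keeps $r_{j,t}=0$ for all $t\geq\ell$, so its rent is unchanged.

Lemma~\ref{lem:harmless}, applied to the tight producers of level $\ell$, now shows that one of them is harmless. The algorithm thus chooses a producer of level $\ell$. Any producer that becomes tight in this round has gained rent, which is possible only in periods after $\ell$. Hence $\ell$ increases from round to round.
\end{proof}

\begin{theorem}\label{thm:time}
Let the demand functions be affine and all data rational. An exact equilibrium can be computed
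\begin{enumerate}[label=\textup{(\alph*)}]
\item in polynomial time if $\C$ is a finite list of vectors;
\item in time $2^{\min\{N,T\}}$ times a polynomial in the input length in the product model, if $\C$ is a polytope given by inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
We first consider the evaluation of the $r_{j,b}$. In~\eqref{eq:price} it suffices to use sets $S\subseteq\supp w$. For fixed $c$, it suffices to use initial segments in the order of costs. This gives a polynomial evaluation in case (a). In case (b), exchanging the minima over $c$ and $S$ leaves one linear program per subset of $\supp w$. By Theorem~\ref{thm:alg}, all states that the algorithm inspects have $|\supp w|\leq\min\{N,T\}$.

It remains to find the step lengths. For $\delta\in[0,z]$, the inequality $R_j(\sigma\oplus\delta e_i)\leq k_j$ holds if and only if there are sets $S_t$, vectors $c^b\in\C$ and numbers $\rho_t\geq0$ with $\sum_t\rho_t\leq k_j$ such that, for all $b$, $t\in\T_b$ and $l\in S_t$,
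\[
\rho_t\geq p_t\bigl(z-\delta+(w+\delta e_i)(S_t)\bigr)-c^b_j,\qquad\rho_t\geq c^b_l-c^b_j .
\]
Fix the sets $S_t$, and in case (a) also the vectors $c^b$. The system is then linear, and $(w,z)$ occurs only on the right-hand side. The step length is the maximum of $\delta$ over one of these systems. By Cramer's rule, a round multiplies the common denominator of $(w,z)$ by an integer whose encoding length is polynomial in that of the input. All states and step lengths thus have polynomial encoding length.

The feasible $\delta$ form an interval. Bisection followed by continued fraction rounding~\cite[Chapter~6]{Schrijver} therefore finds the step length exactly with polynomially many evaluations of $R$. The initial value $Y$ is read off the piecewise affine functions $\varphi_i$.
\end{proof}

\section{Robust Peak Load Pricing with Crossing Demand}\label{sec:crossing}

We now consider the product model without the assumption~\eqref{eq:ordered}.

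\subsection{Two Periods}
With two periods, crossings have no effect.

\begin{theorem}\label{thm:two}
Let $T=2$ and number the periods so that $p_1(Y)\geq p_2(Y)$. Replacing $p_1$ by $\max\{p_1,p_2\}$ does not change the set of equilibria. Hence Theorem~\ref{thm:unique}(b) and (c) hold for arbitrary demand functions if $T=2$.
\end{theorem}

\begin{proof}
The replacement does not decrease any $\varphi_i$ and leaves $\varphi_i(Y)$ unchanged, so it leaves $Y$ unchanged. We may assume $Y>0$. Let $y$ be an equilibrium of either market and let $i$ be an active producer with largest $\bar c_i$. Theorem~\ref{thm:total} gives $\varphi_i(Y)>0$, so $p_1(Y)>\bar c_i$. Taking $S=\supp y$ in~\eqref{eq:price} shows that the first-period price at $y$ is $p_1(Y)$ in both markets and all scenarios. Thus $R(y)$ is the same in both markets. For the last claim, note that only two ordered pairs of demand functions arise as $k$ varies.
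\end{proof}

\subsection{Three Periods}
We fix the demand functions
\begin{equation}\label{eq:three}
p_1(s)=500-s,\qquad p_2(s)=56-s,\qquad p_3(s)=41-s/10 .
\end{equation}
They have exactly one crossing at a positive price.

A \emph{win-lose game} is a bimatrix game with payoff matrices $A,B\in\{0,1\}^{I\times J}$. We call it \emph{reduced} if $A_{ij}+B_{ij}\leq1$ for all $i,j$ and every column of $A$ contains a one.

\begin{theorem}\label{thm:games}
From a reduced win-lose game one can construct in polynomial time a market with demand~\eqref{eq:three}, producers $\{0\}\cup I\cup J$ and a polytope $\C$ such that
\[
y\mapsto\bigl(y_I/y(I),\ y_J/y(J)\bigr)
\]
is a bijection from the market equilibria to the Nash equilibria of the game.
\end{theorem}

\begin{proof}
Throughout, $i\in I$ and $j\in J$. Let $\C$ be the set of $c\geq0$ with
\begin{align*}
&c_0\leq200,\\
&c_i\leq50,\qquad c_i\leq c_0/2,&&c_i\leq c_0/4+c_j/8\quad\text{if }A_{ij}=1,\\
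&c_j\leq40,\qquad c_j\leq16+c_0/2,&&c_j\leq16+c_i/2\quad\text{if }B_{ij}=1 .
\end{align*}
This polytope contains $0$ and the vector $\bar c$ with entries $200$, $50$ and $40$. It thus meets the standing assumptions of~\cite{BLRSZ}. With $\lambda=1/(|I|+2)$ and $\theta=\lambda/(|J|+1)$, put
\[
k_0=250,\qquad k_i=403+\theta/2,\qquad k_j=411-\lambda/10 .
\]
We have $\varphi_0(50)=k_0$, $\varphi_i(50)=400<k_i$ and $\varphi_j(50)=410<k_j$. Hence $Y=50$.

\smallskip
\emph{Step 1: the rents.} Let $49\leq y(\Nc)\leq51$. In period 1, the price is $500-y(\Nc)$ in all scenarios. Producer $0$ has no rent in periods 2 and 3, and producer $i$ has none in period 3, because their largest costs exceed $p_t(0)$. Producer $j$ has no rent in period 2, as $c=16e_j$ and $S=\Nc$ show.

Let $S_j=J\cup\{i:B_{ij}=0\}$. We claim that
\begin{equation}\label{eq:col}
r_{j,3}(y)=\bigl(1-y(S_j)/10\bigr)^+ .
\end{equation}
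For the upper bound, take $S=S_j$ and the vector in $\C$ with $c_0=200$, $c_j=40$, $c_i=50$ whenever $B_{ij}=1$, and zeros elsewhere. For the lower bound, let $c\in\C$ and let $S$ attain $\pi=\pi_3(y,c)$. If $S\subseteq S_j$, then $\pi-c_j\geq p_3(y(S_j))-40$. Otherwise $S$ contains $0$ or some $i$ with $B_{ij}=1$. Then $c_j\leq16+\pi/2$, so $\pi-c_j\geq p_3(51)/2-16>1$.

Now assume also $y(J)\leq1$. Put $q=56-y(\Nc)\in[5,7]$ and $q_i=q+(Ay_J)_i\leq q+1$. We claim that
\begin{equation}\label{eq:row}
r_{i,2}(y)\leq q_i/2,\qquad\text{with equality if }y(I\cup J)\leq1 .
\end{equation}
For the upper bound, take $S=\Nc\setminus\{j:A_{ij}=1\}$ and the vector with $c_0=q_i$, $c_i=q_i/2$, $c_j=16$ whenever $A_{ij}=1$, and zeros elsewhere. It lies in $\C$ because $q_i\leq8$. For the lower bound, let $c\in\C$ and let $S$ attain $\pi=\pi_2(y,c)$. There are three cases.
\begin{itemize}
\item If $0\notin S$, then $\pi-c_i\geq p_2(1)-50=5>q_i/2$.
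\item If $S$ contains $0$ and some $j$ with $A_{ij}=1$, then $c_i\leq3\pi/8$. Hence $\pi-c_i\geq5q/8\geq(q+1)/2\geq q_i/2$.
\item If $S$ contains $0$ and no such $j$, then $\pi\geq q_i$ and $c_i\leq\pi/2$. Hence $\pi-c_i\geq q_i/2$.
\end{itemize}
On $\Omega=\{y\geq0:49\leq y(\Nc)\leq51,\ y(I\cup J)\leq1\}$, the rents are therefore affine:
\begin{equation}\label{eq:affine}
\begin{aligned}
R_0(y)&=300-y(\Nc),\\
R_i(y)&=478-\tfrac32y(\Nc)+\tfrac12(Ay_J)_i,\\
R_j(y)&=461-y(\Nc)-\tfrac1{10}y(S_j).
\end{aligned}
\end{equation}

\smallskip
\emph{Step 2: the equilibria.} We show that $y\geq0$ is an equilibrium if and only if $y(\Nc)=50$ and, for all $i$ and $j$,
\begin{equation}\label{eq:lcp}
\begin{aligned}
(Ay_J)_i&\leq\theta,&&\text{with equality if }y_i>0,\\
y(S_j)&\geq\lambda,&&\text{with equality if }y_j>0 .
\end{aligned}
\end{equation}
Every equilibrium has $y(\Nc)=50$ by Theorem~\ref{thm:total}. By~\eqref{eq:affine}, it thus suffices to show that both kinds of vectors lie in $\Omega$.

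In an equilibrium, $y_j>0$ implies $y(S_j)\leq\lambda$ by~\eqref{eq:col}, and hence $y(J)\leq\lambda$. Then $y_i>0$ implies $(Ay_J)_i\geq\theta$ by~\eqref{eq:row}. Solutions of~\eqref{eq:lcp} satisfy the same implications. In both cases, $y_i>0$ yields an active $j$ with $A_{ij}=1$. Since the game is reduced, $i\in S_j$, so $y_i\leq\lambda$. Thus $y(I\cup J)\leq(|I|+1)\lambda<1$.

\smallskip
\emph{Step 3: the game.} Note that $y(S_j)=y(I\cup J)-(B^\top y_I)_j$. Every column of $A$ contains a one, so the first line of~\eqref{eq:lcp} gives $y(J)\leq|J|\theta<\lambda$. The second line then forces $y_I\neq0$, and the first forces $y_J\neq0$. Now~\eqref{eq:lcp} shows that the normalized vectors are mutual best responses.

Conversely, let $(\xi,\zeta)$ be a Nash equilibrium with payoffs $\alpha=\max_i(A\zeta)_i$ and $\beta=\max_j(B^\top\xi)_j$. Since the game is reduced, $\alpha>0$ and $\beta\leq1-\alpha<1$. Exactly one pair of positive multiples of $\zeta$ and $\xi$ solves~\eqref{eq:lcp}, namely
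\[
y_J=\frac{\theta}{\alpha}\,\zeta,\qquad y_I=\frac{\lambda-y(J)}{1-\beta}\,\xi .
\]
It is completed to an equilibrium by $y_0=50-y(I\cup J)>0$.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider the product model with demand~\eqref{eq:three} and polytopes $\C$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Computing an equilibrium is PPAD-hard.
\item For every $n\geq1$ there is a polytope for $4n+1$ producers with at least $2^n-1$ isolated equilibria for all $k$ in a nonempty open set. This multiplicity also occurs for strictly increasing marginal investment costs.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Computing a Nash equilibrium of a win-lose game is PPAD-hard~\cite{AKV,CDT}. If $B_{ij}=1$ and either $A_{ij}=1$ or column $j$ of $A$ is zero, then $(i,j)$ is a pure equilibrium. Columns that are zero in both matrices can be deleted, since an equilibrium of the smaller game is one of the original game. Every instance is therefore either trivial or can be made reduced.

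(b) Let $I$ and $J$ be copies of $\{1,\dots,2n\}$. Let $A$ be the identity and $B$ the permutation matrix of an involution $h$ without fixed points. A Nash equilibrium satisfies
\[
\supp\xi\subseteq\argmax\zeta\subseteq\supp\zeta\subseteq h(\argmax\xi)\subseteq h(\supp\xi).
\]
By counting, all inclusions are equalities. The Nash equilibria are thus the $2^n-1$ pairs in which both players mix uniformly over the same nonempty $h$-invariant set $V$.

At the corresponding market equilibrium, the inequalities~\eqref{eq:lcp} outside $V$ are strict, and $y(I\cup J)<1$. By~\eqref{eq:affine}, the equations of the active producers form a square linear system in their capacities. Its matrix is nonsingular. Indeed, the homogeneous system gives successively $y(\Nc)=0$, $y_J=0$, and $y_i=y(I)$ for $i\in V$, so $y=0$ because $|V|\geq2$. Each equilibrium therefore persists, and remains isolated, under small changes of $k$ and under marginal costs $k_l+\varepsilon s$ with small $\varepsilon>0$.
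\end{proof}

\section{Consequences for Investment Subsidies}\label{sec:subsidies}

The worst-case welfare of capacities $y$ is
\[
W(y)=\min_{u\in\C^L}\ \max_{0\leq x_t\leq y}\ \sum_{b=1}^L\sum_{t\in\T_b}\Bigl(\int_0^{x_t(\Nc)}p_t(s)\,ds-(c^b)^\top x_t\Bigr)-k^\top y ,
\]
where $x_t=(x_{i,t})_{i\in\Nc}$. The adjustable robust central planner maximizes $W$. A \emph{per-unit subsidy} $\eta\in\R^N$ replaces $k$ by $k-\eta$ in~\eqref{eq:producer}, where negative entries are taxes. Any target $y^*$ is an equilibrium under
\begin{equation}\label{eq:eta}
\eta^*=k-R(y^*).
\end{equation}
For the planner's solution and its active producers, these are the subsidies constructed in~\cite[Section~5.2]{BLRSZ}. We now examine the other equilibria that such subsidies admit.

\begin{theorem}\label{thm:linear}
Consider the product model with ordered demand and a per-unit subsidy $\eta$ under which an equilibrium exists. Then $W$ is unbounded below on the set of equilibria, or some equilibrium has at most $T$ active producers. In particular, no per-unit subsidy makes a vector with more than $T$ active producers the only equilibrium.
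\end{theorem}

\begin{proof}
The derivation of~\eqref{eq:ncp} does not use the sign of the investment costs. Since $R\geq0$, existence implies $\eta\leq k$. If $\eta_i<k_i$ for all $i$, apply Theorem~\ref{thm:alg} to $k-\eta$.

Otherwise, fix $y_i=M\geq\bar s$ for all $i$ with $\eta_i=k_i$. These producers have zero rent and zero net cost, whatever the others build. The fixed point argument of Lemma~\ref{lem:ncp}, applied to the remaining coordinates, completes $y$ to an equilibrium. The first term of $W$ is bounded, so $W(y)\to-\infty$ as $M\to\infty$.
\end{proof}

\begin{example}
The example in~\cite[Section~5.2]{BLRSZ} has $T=1$, $p(s)=5-s$, $k_1=k_2=1/5$ and $\C=\operatorname{conv}\{(0,0),(4,0),(0,4),(3,3)\}$. The planner builds $y^*=(0.9,0.9)$ with $W(y^*)=1.62$. Here $R_1(y)=R_2(y)=(1-y_1-y_2)^+$, so $\eta^*=k$. Under this subsidy, every $y\geq0$ with $y_1+y_2\geq1$ is an equilibrium.

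A vector with one active producer has $W\leq\max_s(0.8s-s^2/2)=0.32$. By Theorem~\ref{thm:linear}, no per-unit subsidy guarantees more than $0.32$ in all equilibria. The market without subsidies already guarantees this value, since its equilibria have $y_1+y_2=0.8$.
\end{example}

\begin{example}
The entire welfare can be at stake for every $T$. In the product model, let $N>T$, $p_t(s)=1/T-s$, $\C=\{c\geq0:c(\Nc)\leq1\}$ and $k_1=\dots=k_N<1-T/N$. Splitting a total capacity $s$ equally gives $W\geq(1-T/N-k_1)s-Ts^2/2$, which is positive for small $s$. If at most $T$ producers are active, all of them can have cost $1/T$ at once, so $W\leq0$. Hence no per-unit subsidy guarantees positive welfare.
\end{example}

A subsidy rate that declines slightly with installed capacity removes the unwanted equilibria.

\begin{theorem}\label{thm:taper}
Let the demand be ordered, let $y^*\geq0$ and $\varepsilon>0$, and define $\eta^*$ by~\eqref{eq:eta}. If producer $i$ receives
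\[
\int_0^{y_i}\bigl(\eta^*_i+\varepsilon(y^*_i-s)\bigr)\,ds
\]
for building $y_i$, then $y^*$ is the only equilibrium. The total payment at $y^*$ exceeds that of the per-unit subsidy $\eta^*$ by $\frac\varepsilon2\|y^*\|_2^2$.
\end{theorem}

\begin{proof}
The net marginal investment cost is $\kappa_i(s)=R_i(y^*)+\varepsilon(s-y_i^*)$. It is strictly increasing and positive for large $s$, and $y^*$ satisfies~\eqref{eq:ncp}. Uniqueness follows from Theorem~\ref{thm:unique}(a), and the payment follows by integration.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We asked whether the adjustable robust market with elastic demand determines its outcome. It always determines total capacity. For ordered demand, and for costs that are constant over time, it also determines the capacity mix for almost all investment costs, and a greedy algorithm finds this mix. With three periods and one crossing, its equilibria are as hard to find as those of bimatrix games. For ordered demand, per-unit subsidies make the robust optimum an equilibrium but cannot in general enforce it, while tapered subsidies enforce it at almost the same cost.

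Our proofs use that each producer owns one technology and that all producers take the worst case over the same set. They do not cover fixed demand or other risk measures. We also leave open whether the exponential factor in Theorem~\ref{thm:time}(b) is necessary.

\end{document}
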